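# Cost efficiency of institutional incentives: a short proof of the phase transition for all population sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution that rewards cooperators or punishes defectors wants to reach a prescribed level of cooperation as cheaply as possible. Duong and Han showed that, in a finite population, the expected cost undergoes a phase transition. It increases with the size of the incentive when selection is weak, and is non-monotonic beyond a critical intensity of selection. For populations of at most 100 individuals they showed by computer that the cost then has exactly two turning points, and they conjectured this for all sizes. We give a short, self-contained proof of their theorem. After its denominator is cleared, the cost satisfies a fourth-order differential inequality, and Rolle's theorem leaves room for only two critical points. The argument needs no computer and holds for every population size $N\ge3$, so it also proves the conjecture, for both reward and punishment.

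**Key words**: institutional incentives, cost optimization, phase transition, evolutionary game theory, Rolle's theorem.

## 1 Introduction

Reward and punishment by an external institution are standard ways of sustaining cooperation among self-interested individuals. Both use up a budget, which raises the question of how large an incentive should be (Chen et al., 2015; Han and Tran-Thanh, 2018). For infinite populations, Wang et al. (2019) treated this question by optimal control. In a finite population the dynamics is stochastic, and the answer depends on the intensity of selection $\beta$.

Duong and Han (2021), hereafter DH, analysed the finite problem for a population of size $N$. They found a closed formula for the expected cost, and a threshold $\beta^*$ above which the cost is no longer monotonic in the incentive. Their proof has three main steps:

1. They compute all coefficients of a polynomial of degree $2N-4$, and locate the change of sign through sharp estimates of harmonic numbers.
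2. They compare these coefficients with those of a second polynomial, once for each incentive.
3. They check with Mathematica, for each $N\le100$, the signs of the coefficients of a polynomial of degree $4N-6$.

The last step gives the exact number of turning points, and DH conjecture that the bound on $N$ is unnecessary. Later work on hybrid incentives (Duong et al., 2023) and on social welfare (Nguyen et al., 2026) follows the same method and keeps a restriction $N\le N_0$. We know of no other proof.

In this paper we avoid all three steps. An elementary bound on a logarithmic derivative confines the critical points of the cost to a half-line. On that half-line, one differential inequality shows that there are at most two of them. This proves the theorem of DH together with their conjecture.

The model and the formula for the cost are due to DH. So are the symmetry between reward and punishment, the properties of the factor $w$ below, and the bound $\rho\le1/(1+u)$ for reward (Proposition 2.2 and Lemmas 1.9 and 1.7 of their supplement). We reprove each of these. Counting zeros of exponential sums by repeated use of Rolle's theorem is classical (Pólya and Szegő, 1976, Part V). The auxiliary function $V$ that we use to handle a quotient comes from the l'Hospital-type rules of Pinelis (2001, 2006). The new ingredients are the differential inequality and the logarithmic-derivative bound for punishment.

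Section 2 sets out the model and Section 3 states the results. Section 4 illustrates the method for $N=3$, and Section 5 discusses its scope. All proofs are in the Supplementary Information that follows the references.

## 2 Materials and Methods

### 2.1 Cooperation dilemmas

A well-mixed population consists of $N\ge3$ players, each a cooperator or a defector. They play either the Donation Game (DG), with benefit $b$ and cost $c$, or the Public Goods Game (PGG), with contribution $c$, group size $n$ and multiplication factor $1<r<n$. In both games, the average payoff of a cooperator minus that of a defector is a negative constant:

$$
\delta=-\Big(c+\frac{b}{N-1}\Big)\quad\text{(DG)},\qquad 
\delta=-c\Big(1-\frac{r(N-n)}{n(N-1)}\Big)\quad\text{(PGG)}.
$$

Except in the limit $N\to\infty$, we use only that $\delta<0$.

### 2.2 Institutional reward and punishment

The institution spends $\theta$ on each cooperator (reward) or on each defector (punishment). Either way, the payoff difference becomes $\delta+\theta$. Under the Fermi rule with intensity $\beta>0$ (Traulsen et al., 2006), the number $i$ of cooperators is a Markov chain, absorbed at $0$ and $N$, with transition probabilities

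$$
U_{i,i\pm1}=\frac{i(N-i)}{N^2}\Big(1+e^{\mp\beta(\delta+\theta)}\Big)^{-1},\qquad U_{i,i}=1-\frac{i(N-i)}{N^2}.
$$

Let $U=(U_{ij})_{i,j=1}^{N-1}$, and let $(n_{ij})=(I-U)^{-1}$ be the fundamental matrix. The chain starts at $1$ or $N-1$ with equal probability, so the expected costs are

$$
E_r(\theta)=\frac\theta2\sum_{j=1}^{N-1}(n_{1j}+n_{N-1,j})\,j,\qquad 
E_p(\theta)=\frac\theta2\sum_{j=1}^{N-1}(n_{1j}+n_{N-1,j})(N-j).
\tag{1}
$$

We write $E$ for either of them. The optimization problem of DH is

$$
\min_{\theta\ge\theta_0}E(\theta),\qquad \theta_0=\frac{1}{(N-1)\beta}\log\frac{\omega}{1-\omega}-\delta,
$$

where $\omega\in(0,1)$ is the required frequency of cooperation. Our results hold for any real $\theta_0$.

### 2.3 Notation

Let $H=\sum_{j=1}^{N-1}1/j$, so that $H\ge3/2$. Put

$$
x=\beta(\theta+\delta),\qquad u=e^x,\qquad \sigma=-\beta\delta>0,\qquad y=\beta\theta=x+\sigma .
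$$

For $0\le j\le N-2$ let

$$
a_j=H+\frac1{N-1-j}\quad\text{(reward)},\qquad a_j=H+\frac1{j+1}\quad\text{(punishment)},
$$

and let $a_j=0$ for all other $j$. We regard

$$
g=\sum_{j=0}^{N-1}u^j,\qquad A=\sum_{j=0}^{N-2}a_ju^j,\qquad f=(1+u)A,\qquad R=\frac fg,\qquad \rho=-\frac{R'}{R}
$$

as functions of $x$. A prime on such a function, like the symbol $D$, means $d/dx$. Subscripts $r$ and $p$ indicate the incentive when needed.

DH state their threshold in terms of the functions $P$ and $F$ defined by $uP(u)=fg'-f'g$ and $F(u)=fg/(uP(u))-\log u$. For punishment they write $\hat P$ and $\hat F$. In our notation,

$$
P(u)>0\iff\rho(x)>0,\qquad F(u)=\frac1{\rho(x)}-x.
\tag{2}
$$

## 3 Main results

The first theorem collects the qualitative properties of the cost. It is Theorem 3.1 of DH.

**Theorem 3.1 (Qualitative properties and asymptotic limits).** *The function $E$ is smooth on $\mathbb R$. For $\theta>0$ the following hold.*

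1. *(Finite population estimates)*
$$\frac{N^2\theta}2\Big(H+\frac1{N-1}\Big)\le E(\theta)\le N(N-1)\theta\,(H+1).$$
2. *(Infinite population limit) With $\gamma$ the Euler–Mascheroni constant,*
$$\lim_{N\to\infty}\frac{E(\theta)}{\frac{N^2\theta}2(\log N+\gamma)}=\begin{cases}1+e^{-\beta|\theta-c|}&\text{for DG},\\ 1+e^{-\beta|\theta-c(1-r/n)|}&\text{for PGG}.\end{cases}$$
3. *(Weak selection) $E(\theta)\to N^2\theta H$ as $\beta\to0$.*
4. *(Strong selection)*
$$\lim_{\beta\to\infty}E_r(\theta)=\frac{N^2\theta}{2}\times\begin{cases}H+\frac1{N-1}&\text{if }\theta<-\delta,\\ 2H&\text{if }\theta=-\delta,\\ H+1&\text{if }\theta>-\delta.\end{cases}$$
*For $E_p$ the first and third values are exchanged.*
5. *(Reward versus punishment) $E_r(\theta)-E_p(\theta)$ has the same sign as $\theta+\delta$.*

The second theorem is the main result. It is Theorem 3.2 of DH without the restriction $N\le100$.

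**Theorem 3.2 (Optimization and phase transition).** *Let $N\ge3$, and consider either reward or punishment. The minimum*
$$F^*=\min\{F(u):u>0,\ P(u)>0\}$$
*exists, and $\beta^*=-F^*/\delta$ is positive.*

1. *(Up to the threshold) If $\beta\le\beta^*$, then $E$ is increasing on $\mathbb R$, and $\min_{\theta\ge\theta_0}E(\theta)=E(\theta_0)$.*
2. *(Above the threshold) If $\beta>\beta^*$, then $E'$ has exactly two zeros $0<\theta_1<\theta_2$ and changes sign at both. The cost increases on $(-\infty,\theta_1)$, decreases on $(\theta_1,\theta_2)$ and increases on $(\theta_2,\infty)$. Hence*
$$\min_{\theta\ge\theta_0}E(\theta)=\begin{cases}\min\{E(\theta_0),E(\theta_2)\}&\text{if }\theta_0\le\theta_2,\\ E(\theta_0)&\text{if }\theta_0>\theta_2.\end{cases}$$
*Here $\theta_i=\beta^{-1}\log u_i-\delta$, where $u_1<u_2$ are the solutions of $F(u)=-\beta\delta$ with $P(u)>0$.*

In particular, Algorithm 3.3 of DH, which finds the optimal incentive by comparing $\theta_0$ and $\theta_2$, is valid for every $N\ge3$.

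**Remark 3.3.** We have made four small corrections to the statements in the March 2021 version of DH.

- The hypothesis $N\ge3$ is needed. For $N=2$ one has $E=4\theta$, and there is no transition.
- The hypothesis $\theta>0$ in Theorem 3.1 is implicit there.
- The PGG limit is printed there as $1+e^{-\beta|\theta-c|}e^{\beta cr/n}$. This exceeds $2$ at $\theta=c$, which contradicts the finite population estimates. The form above agrees with the one that Duong et al. (2023) obtain for hybrid incentives.
- The case $\theta_0>\theta_2$, in which $\theta_2$ is not admissible, appears in their algorithm but not in their theorem.

## 4 Explicit computations for $N=3$

The proof of Theorem 3.2 works with $\Psi=(u^N-1)\,yR$, which is a constant multiple of $(u^N-1)E$. For punishment with $N=3$,

$$
\Psi=y\big(-\tfrac52-2u+\tfrac52u^2+2u^3\big),\qquad D(D-3)(D-2)(D-1)\Psi=15-4u-5u^2+12u^3.
$$

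The last expression is positive because $u+u^2\le1+u^3$. For reward with $N=3$,

$$
\Psi=y\big(-2-\tfrac52u+2u^2+\tfrac52u^3\big),\qquad D(D-3)^2(D-2)\Psi=36+10(y-1)u+4u^2,
$$

which is positive for $y\ge2$.

In each case, three critical points of $E$ would force a zero of the fourth-order expression in the region where it is positive. Proposition S.4 gives the same positivity for all $N$, and Proposition S.5 carries out the count.

## 5 Discussion

Above the threshold the cost has exactly one local minimum, whatever the size of the population. An institution therefore never has to compare more than two incentives.

The proof is short because it never expands the numerator of $E'$, whose coefficients are convolutions of harmonic sums. It uses the differences $a_{j-2}-a_j$ instead, and their signs are evident.

The argument does rely on the payoff difference being independent of the state, and on the form of the weights $a_j$. It does not cover hybrid incentives (Duong et al., 2023) or general two-player games (Duong et al., 2025).

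---

# Supplementary Information

Throughout, $s=\sum_{j=0}^{N-2}u^j$, so that $g=1+us=s+u^{N-1}$.

## S.1 The total cost function

**Lemma S.1.** *For both incentives, $E(\theta)=\frac{N^2\theta}{2}R(x)$.*

*Proof.* Put $v_j=\frac{j(N-j)}{N^2}(n_{1j}+n_{N-1,j})$ for $1\le j\le N-1$, and $v_0=v_N=0$. Adding the first and last rows of the identity $(n_{ij})(I-U)=I$ gives

$$
v_j-\frac{u}{1+u}v_{j-1}-\frac1{1+u}v_{j+1}=\mathbf 1_{j=1}+\mathbf 1_{j=N-1},\qquad1\le j\le N-1.
$$

This system has a unique solution, because $I-U$ is invertible.

The sequence $(1+u)(s+u^{j-1})/g$ is a combination of $1$ and $u^j$, so it solves the homogeneous recurrence. Its values at $j=0$ and $j=N$ are $(1+u)/u$ and $1+u$. Replacing these two values by zero produces exactly the right-hand side. Hence $v_j=(1+u)(s+u^{j-1})/g$ for $1\le j\le N-1$.

By (1), $E_r=\frac{N^2\theta}2\sum_j v_j/(N-j)$ and $E_p=\frac{N^2\theta}2\sum_jv_j/j$. In each case the sum equals $(1+u)A/g$. ∎

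## S.2 Finite population estimates and asymptotic limits

We factor $R=wm$, where $w=(1+u)s/g$ and $m=A/s$.

**Lemma S.2.**

1. *The function $w$ is even. On $[0,\infty)$ it decreases from $2(N-1)/N$ to $1$.*
2. *The function $m_r$ increases strictly on $\mathbb R$ from $H+\frac1{N-1}$ to $H+1$, and $m_p(x)=m_r(-x)$.*
3. *$R_p(x)=R_r(-x)$ and $R(0)=2H$.*

*Proof.* For $x\neq0$,

$$
w-1=\frac{u^{N-1}-u}{u^N-1}=\frac{\sinh((N-2)x/2)}{\sinh(Nx/2)}.
$$

This ratio is even. Its logarithmic derivative is negative for $x>0$, because $t\coth t$ increases for $t>0$. Its limits at $0$ and $\infty$ are $(N-2)/N$ and $0$. This proves part 1.

The function $m$ is a weighted mean of the $a_j$, with limits $a_0$ at $-\infty$ and $a_{N-2}$ at $+\infty$. Moreover

$$
s^2m'=\sum_{0\le i<j\le N-2}(j-i)(a_j-a_i)u^{i+j},
$$

which is positive for reward. Reversing the order of the $a_j$ gives $m_p(x)=m_r(-x)$. This proves part 2. Part 3 follows, since $m(0)=NH/(N-1)$. ∎

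*Proof of Theorem 3.1.* We have $E=\frac{N^2\theta}2w(x)m(x)$, which is smooth. Part 1 follows from the ranges of $w$ and $m$. Parts 3 and 4 follow from their values at $0$ and their limits at $\pm\infty$. Part 5 follows from

$$
E_r-E_p=\frac{N^2\theta}2w(x)\big(m_r(x)-m_r(-x)\big).
$$

For part 2, put $z=e^{-|x|}\le1$. Since $w$ is even,

$$
0\le1+z-w=\frac{(1+z)z^{N-1}}{1+z+\dots+z^{N-1}}\le\frac2N.
$$

As $N\to\infty$, we have $m/(\log N+\gamma)\to1$ because $H\le m\le H+1$. Also $x$ tends to $\beta(\theta-c)$ for DG and to $\beta(\theta-c(1-r/n))$ for PGG. The stated limits follow. ∎

## S.3 The logarithmic derivative

Set $\kappa=2$ for reward and $\kappa=\frac13$ for punishment.

**Lemma S.3.** *For both incentives and all real $x$, we have $\rho(x)\le\frac53e^{-x}$. If $\rho(x)>0$, then*

$$
\frac1{\rho(x)}\ge\kappa+\max\{x,0\}.
\tag{3}
$$

*Proof.* Write $R=(1+e^{-x})\psi$ with $\psi=uA/g$. Then

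$$
\rho=\frac1{1+u}-\frac{\psi'}\psi .
$$

*Reward.* Here $\psi=(1-1/g)\,m_r$ is a product of positive increasing functions, so $\rho\le1/(1+u)$. By Lemma S.2, $R=wm_r$ increases on $(-\infty,0]$. Thus $\rho(x)>0$ forces $x>0$, and then $1/\rho\ge1+e^x\ge2+x$.

*Punishment.* Put

$$
\ell_j=\frac{u^j-1}j=\int_0^xe^{jt}\,dt,\qquad L=\sum_{j=1}^{N-1}\ell_j .
$$

Then $uA=Hg+L$ and $L'=g-1$. Hence

$$
\psi=H+\frac Lg,\qquad g\psi'=g-1-\frac{g'}{g}L.
$$

If $x\le0$, then $L\le0$, so $\psi'>0$ and $\rho<1$. Both claims follow in this case.

If $x>0$, then $0<\ell_1<\ell_2<\cdots$, and the rearrangement inequality gives

$$
\sum_{j=1}^{N-2}(N-1-j)\ell_j\le\sum_{j=1}^{N-2}j\ell_j<s<\frac gu .
$$

Adding $\sum_{j=1}^{N-1}j\ell_j<g-1$ yields $(N-1)L<g-1+g/u$. Since $g'/g\le N-1$, we obtain $\psi'>-1/u$. Also $\psi\ge H\ge\frac32$, so

$$
\rho\le\frac1u+\frac2{3u}=\frac53e^{-x}.
$$

If in addition $\rho>0$, then $1/\rho\ge e^{x-\log(5/3)}\ge1+x-\log\frac53\ge x+\frac13$. ∎

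## S.4 A differential inequality

Let $\Phi=yR$, so that $E=\frac{N^2}{2\beta}\Phi$. Since $u^N-1=(u-1)g$,

$$
\Psi:=(u^N-1)\Phi=y(u^2-1)A=y\sum_{j=0}^Nd_ju^j,\qquad d_j=a_{j-2}-a_j .
$$

Define

$$
q(t)=t(t-N)(t-N+1)(t-\lambda),\qquad \lambda=\begin{cases}N&\text{for reward},\\1&\text{for punishment}.\end{cases}
$$

**Proposition S.4.** *If $y\ge\kappa$, then $q(D)\Psi>0$.*

*Proof.* Since $Dy=1$,

$$
q(D)\Psi=\sum_{j=0}^NT_ju^j,\qquad T_j=d_j\big(q(j)\,y+q'(j)\big).
$$

We write $k=N-j$.

*Reward.* The weights $a_0,\dots,a_{N-2}$ are positive and increasing. Hence $d_j<0$ for $0\le j\le N-2$, and $d_{N-1}>0$. At the roots of $q$,

$$
T_0=-N^2(N-1)d_0>0,\qquad T_{N-1}=(N-1)d_{N-1}>0,\qquad T_N=0.
$$

For $1\le j\le N-2$ we have $q(j)<0$ and $k\ge2$. Therefore, for $y\ge2$,

$$
T_j=d_j\,q(j)\Big(y+\frac1j-\frac1{k-1}-\frac2k\Big)>0 .
$$

This proves the claim for reward.

*Punishment.* We use the inequality

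$$
u^j+u^{N-j}\le1+u^N\qquad(0\le j\le N),
\tag{4}
$$

which is equivalent to $(1-u^j)(1-u^{N-j})\ge0$.

At the roots $j=0,1,N-1,N$ of $q$, the values of $T_j/(N-1)$ are respectively

$$
Na_0,\qquad-(N-2)a_1,\qquad-(N-2)a_{N-3},\qquad Na_{N-2}.
$$

These four terms therefore contribute $N-1$ times

$$
H\Big[N(1+u^N)-(N-2)(u+u^{N-1})\Big]+\Big[N-\frac{N-2}2u-u^{N-1}+\frac N{N-1}u^N\Big].
$$

By (4), the first bracket is at least $2(1+u^N)$. The second bracket exceeds

$$
N-\frac{N-2}2u+u^{N-1}(u-1).
$$

For $u\le2$ this is at least $2-1>0$. For $u\ge2$ it is positive because $u^{N-1}(u-1)\ge2^{N-2}u\ge(N-2)u$. As $H\ge\frac32$, the four terms contribute at least $3(N-1)(1+u^N)$.

For the remaining indices $2\le j\le N-2$,

$$
d_j=\frac2{j^2-1},\qquad q(j)=j(j-1)k(k-1),\qquad q'(j)=(2j-1)k(k-1)-j(j-1)(2k-1).
$$

Dropping the first term of $q'(j)$ and using $y\ge\frac13$, we get

$$
T_j\ge\frac{2j}{j+1}\Big(\frac{k(k-1)}3-2k+1\Big)=\frac{2j}{j+1}\Big(\frac{(k-3)(k-4)}3-3\Big)\ge-6,
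$$

since $k$ is an integer. Pairing $j$ with $N-j$ in (4) gives $\sum_{j=2}^{N-2}u^j\le\frac{N-3}2(1+u^N)$. Altogether,

$$
q(D)\Psi\ge\big(3(N-1)-3(N-3)\big)(1+u^N)>0.\qquad∎
$$

## S.5 Phase transition

We first determine the sign of

$$
E'(\theta)=\frac{N^2}2\Phi'(x)=\frac{N^2}2R\,(1-y\rho).
$$

If $\theta\le0$, then $x\le y\le0$. By Lemma S.2, $\rho(x)=-\tilde\rho(-x)$, where $\tilde\rho$ belongs to the other incentive. Lemma S.3 then gives

$$
y\rho(x)=|y|\,\tilde\rho(|x|)\le\tfrac53|x|e^{-|x|}\le\tfrac5{3e}<1 .
$$

For large positive $\theta$, likewise, $y\rho\le\frac53ye^{-x}<1$. Thus

$$
E'(\theta)>0\quad\text{for }\theta\le0\text{ and for all sufficiently large }\theta.
\tag{5}
$$

If $\theta>0$ and $\rho\le0$, then clearly $E'>0$. Combining this with (5) and (2), we have on the whole real line

$$
E'>0\ \text{ where }\rho\le0,\qquad E'=\frac{N^2}2R\rho\,\big(F(u)-\sigma\big)\ \text{ where }\rho>0.
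\tag{6}
$$

**Proposition S.5.** *For every $N\ge3$ and $\beta>0$, the derivative $E'$ has at most two real zeros, counted with multiplicity.*

*Proof.* Suppose that $\Phi'$ has at least three zeros. By (6), at each of them $\rho>0$ and $y=1/\rho$. Then (3) gives both $y\ge\kappa$ and $\sigma=y-x\ge\kappa$. So the half-line

$$
J=\{x:\ x+\sigma\ge\kappa\}
$$

contains all zeros of $\Phi'$, and it also contains $x=0$.

We count zeros in $J$ with multiplicity. Since $(D-\mu)h=e^{\mu x}(e^{-\mu x}h)'$, Rolle's theorem shows that applying $D-\mu$, for real $\mu$, lowers the count by at most one. Consider

$$
V=u^{-N}(u^N-1)^2\,\Phi'=(1-u^{-N})\Psi'-N\Psi .
$$

Differentiating the last expression gives

$$
V'=(1-u^{-N})\,D(D-N)\Psi .
$$

The factor $(u^N-1)^2$ has a double zero at $x=0$. So $V$ has at least five zeros in $J$, and $V'$ has at least four. The factor $1-u^{-N}$ accounts for exactly one of these, so $D(D-N)\Psi$ has at least three. Applying $D-N+1$ and $D-\lambda$ leaves at least one zero of $q(D)\Psi$ in $J$. This contradicts Proposition S.4. ∎

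*Proof of Theorem 3.2.* The open set $\Omega=\{x:\rho(x)>0\}$ is non-empty, because $R(0)=2H>H+1\ge\lim_{x\to\infty}R(x)$. On $\Omega$, the function $F(e^x)=1/\rho(x)-x$ is continuous. It tends to $+\infty$ at every finite boundary point of $\Omega$, since $\rho$ vanishes there. By Lemma S.3 it is at least $\frac35e^x-x$, which tends to $+\infty$ as $|x|\to\infty$. Hence the minimum $F^*$ is attained. By (3), $F^*\ge\kappa$, so $\beta^*>0$.

If $\beta\le\beta^*$, then $\sigma\le F^*$, and (6) gives $E'\ge0$ everywhere. As $E'$ has finitely many zeros, $E$ is increasing. This proves part 1.

If $\beta>\beta^*$, then $\sigma>F^*$, and (6) gives $E'<0$ at a point where $F=F^*$. By (5), $E'$ has a positive zero on each side of that point. By Proposition S.5, these two zeros $\theta_1<\theta_2$ are the only ones. The signs of $E'$ on the three resulting intervals are therefore $+,-,+$, which gives the monotonicity of $E$ and the formula for its minimum. Finally, (6) identifies $\theta_1$ and $\theta_2$ with the solutions of $F(u)=\sigma$ in $\{P>0\}$. This proves part 2. ∎
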